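# Second-order cone representation of Lipschitz semialgebraic functions and of strongly regular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a function on $\mathbb R^n$ is locally Lipschitz and semialgebraic if and only if it is the difference of two finite convex functions with second-order cone representable epigraphs. Hence every nonempty compact convex semialgebraic set is the Minkowski difference of two second-order cone representable sets, although it may have no semidefinite representation.

We deduce a characterization of strong regularity for problems with $C^2$ semialgebraic data and an arbitrary closed convex semialgebraic constraint set. It holds if and only if, under small canonical perturbations, the primal-dual solution is locally unique and is computed, with a linear error bound, by one linear second-order cone program in which only the right-hand side is perturbed. Finally, for a strongly regular linear semidefinite problem with nonzero slack and multiplier, the canonically perturbed value is locally that of a single linear second-order cone program if and only if strict complementarity holds. All representations are exact, but we give no bound on their size.

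**Key-words:** second-order cone programming, strong regularity, difference of convex functions, semialgebraic sets, optimal partition.

## 1 Introduction

Consider the family of linear second-order cone problems

$$\operatorname*{Min}_z\ c\cdot z;\qquad Az-b-Mu\in\mathcal Q, \tag{LSOCP$_u$}$$

with parameter $u\in\mathbb R^n$. Here $\mathcal Q$ is a finite product of cones $Q_{m+1}=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m;\ s_0\ge\|\bar s\|\}$. We allow $m=0$, so that linear inequalities and equations are included.

A set is called *representable* if it is a linear image of the feasible set of such a problem. A function is representable if its epigraph is. Coefficients are arbitrary real numbers. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, and a mapping is semialgebraic if its graph is.

Bonnans and Ramírez [5] compared second-order cone problems with their semidefinite reformulations by means of optimal partitions. They also characterized Robinson's strong regularity [22] at local solutions of nonlinear second-order cone problems. Sun [27] treated semidefinite constraints; see Ma and Sun [18] for cone reducible sets. We study the comparison in the opposite direction: which perturbed problems have solutions that can be obtained from (LSOCP$_u$)?

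If the feasible set has to be represented, the possibilities are limited. Fawzi [10] proved that the cone $\mathcal S^3_+$ of positive semidefinite matrices of order 3 is not representable. Nemirovski [19] asked whether every convex semialgebraic set has at least a semidefinite representation, and Helton and Nie [14] conjectured that it does. Scheiderer [23] showed that this is false. General positive results need low dimension or smoothness: closed convex semialgebraic subsets of the plane are representable [24], and so are convex bodies whose boundary is Nash-smooth and positively curved [25].

Our main result is that these obstructions disappear once a single subtraction is allowed.

> *A function $\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz and semialgebraic if and only if $\varphi=g-h$, where $g$ and $h$ are finite representable convex functions* (theorem 14).

This is the nonlinear counterpart of the classical fact that continuous piecewise affine functions are the differences of finite polyhedral convex functions. The size of such polyhedral decompositions is studied in [15, 3]. We do not know an earlier proof even of the weaker assertion that $\varphi$ is a difference of semialgebraic convex functions.

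There are two main consequences. First, every nonempty compact convex semialgebraic set $C$ satisfies $C+C_1=C_2$ with $C_1,C_2$ compact and representable (corollary 13). For compact sets, the Helton–Nie conjecture is therefore true up to a Minkowski summand, and second-order cones suffice.

Second, near a strongly regular solution of a problem with $C^2$ semialgebraic data and a closed convex semialgebraic constraint set, the perturbed primal-dual solution is a fixed linear function of any solution of a problem (LSOCP$_u$). Convexity of the problem, cone reducibility and strict complementarity are not needed. With local uniqueness and a linear error bound, this property characterizes strong regularity (theorem 17).

Section 2 develops a calculus for differences of representable functions. Section 3 describes the local structure of semialgebraic functions. Section 4 combines the two to prove the representation theorem. Section 5 applies it to strong regularity, and uses the optimal partition to decide when the value of a strongly regular linear semidefinite problem can be obtained without subtraction.

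## 2 Differences of representable functions

### 2.1 Representable sets and duality

We use the elementary rules of [2, Lecture 3]. Representable sets are convex and semialgebraic. They are stable under products, intersections, affine images and affine preimages. The norm is representable, and so are $|t|^\alpha$ for rational $\alpha\ge1$, the function $-t^\alpha$ on $\mathbb R_+$ for rational $\alpha\in(0,1)$, and the set $\{k^2\le tw,\ t\ge 0,\ w\ge0\}$.

A function $\kappa$ on a product set $U\times V$ is called *factorable* if $\kappa(u,v)=a(u)\cdot b(v)$, where $a$ and $b$ take their values in the same finite product of second-order cones. The next lemma is standard; see [11] for its second part.

**Lemma 1.** *Let $C$ be nonempty and representable, and let $C^+$ be the cone of affine functions that are nonnegative on $C$. Then* (i) *$C^+$ and $\operatorname{cl}C$ are representable, and* (ii) *$(x,\ell)\mapsto\ell(x)$ is factorable on $C\times C^+$.*

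*Proof.* In a representation of $C$, replace $\mathcal Q$ by its smallest face containing all feasible slacks. A face of a second-order cone is $\{0\}$, a ray, or the whole cone. We thus obtain
$$C=\{x;\ E(x,z)=0,\ L(x,z)\in\mathcal Q'\text{ for some }z\},$$
where $E,L$ are affine and $L\in\operatorname{int}\mathcal Q'$ at some feasible point. By conic duality, $\ell\in C^+$ iff
$$\ell(x)=y\cdot L(x,z)+\lambda\cdot E(x,z)+y_0$$
identically in $(x,z)$, for some $y\in\mathcal Q'$, $\lambda$ and $y_0\ge0$. This represents $C^+$ and proves (ii). Finally, $x\in\operatorname{cl}C$ iff evaluation at $x$ belongs to $(C^+)^+$. ∎

### 2.2 Calculus rules

**Definition 2.** We denote by $\mathcal C$ the class of representable functions that are finite and Lipschitz on the whole space, in any number of variables, and set $\mathcal D:=\mathcal C-\mathcal C$. A function is *of class $\mathcal D$ on $X$* if it coincides on $X$ with an element of $\mathcal D$.

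Clearly $\mathcal D$ is stable under linear combinations, and contains the affine functions and the absolute value. Point (i) below adapts Hartman's composition theorem [13]. A related device is used for arithmetic circuits in [28].

**Lemma 3.** (i) *The class $\mathcal D$ is stable under composition, and hence under finite maxima and minima.*

(ii) *A closed proper representable function $F$ is of class $\mathcal D$ on the set of points where it has a subgradient of norm less than a given number $L$.*

(iii) *Polynomials, and $|t|^\alpha$ for rational $\alpha\ge1$, are of class $\mathcal D$ on bounded sets.*

(iv) *If $\Phi\in\mathcal D$ and $R>0$, then $t\Phi(x/t)$ is of class $\mathcal D$ on $\{t>0,\ \|x\|\le Rt\}$.*

*Proof.* (i) It suffices to compose $\Phi\in\mathcal C$, with Lipschitz constant $L$, with functions $g_i-h_i$, where $g_i,h_i\in\mathcal C$. The function $H(a,b):=\Phi(a-b)+L\sum_i(a_i+b_i)$ belongs to $\mathcal C$ and is nondecreasing in each variable. So $H(g(x),h(x))\le t$ iff $H(a,b)\le t$ for some $a\ge g(x)$ and $b\ge h(x)$. Therefore
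$$\Phi(g-h)=H(g,h)-L\sum_i(g_i+h_i) \tag{1}$$
is a difference of elements of $\mathcal C$. For later use, note that for fixed $g,h$ both terms have Lipschitz constant $O(L)$.

(ii) Assume that the set is not empty. Then $F(\cdot)+L\|x-\cdot\|$ is coercive and attains its minimum $F_L(x)$. The function $F_L$ is Lipschitz, and its epigraph $\operatorname{epi}F+\operatorname{epi}L\|\cdot\|$ is representable. By the subgradient inequality, $F_L=F$ on the set in question.

(iii) Apply (ii) to $|t|^\alpha$. For polynomials use (i) and $4ab=(a+b)^2-(a-b)^2$.

(iv) We may assume that $\Phi\in\mathcal C$. Let $F(x,t):=t\Phi(x/t)$ on the given set, $F(0,0):=0$, and $F:=+\infty$ elsewhere. This function is closed. Suppose that $\operatorname{epi}\Phi$ is described by $A(x,s,z)-b\in\mathcal Q$. Then $F(x,t)\le s$ is described by
$$A(x,s',z)-tb\in\mathcal Q,\qquad s'\le s,\qquad \|x\|\le Rt.$$
Indeed, this is clear for $t>0$. For $t=0$ these relations force $x=0$ and make $(0,s')$ a recession direction of $\operatorname{epi}\Phi$, so that $s'\ge0$; and $s'=0$ is feasible.

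For $y\in\partial\Phi(x/t)$, the vector $(y,\Phi(x/t)-y\cdot x/t)$ is a subgradient of $F$ at $(x,t)$. These vectors are uniformly bounded, so (ii) applies. ∎

### 2.3 Implicit functions

**Lemma 4.** *Let $g,h\in\mathcal C$ be functions of $(x,y)\in\mathbb R^k\times\mathbb R$, with Lipschitz constant at most $1/8$ with respect to $y$. Then the unique solution $y(x)$ of $y=g(x,y)-h(x,y)$ belongs to $\mathcal D$.*

*Proof.* Set
$$T_x(a,b):=\Big(g(x,a-b)+\tfrac18(a+b),\ \ h(x,a-b)+\tfrac18(a+b)\Big).$$
This mapping of $\mathbb R^2$ preserves the componentwise order and is a $\frac12$-contraction for the maximum norm. Its fixed point $(a(x),b(x))$ is a Lipschitz function of $x$, and $y(x)=a(x)-b(x)$.

If $(a,b)\ge T_x(a,b)$, the iterates of $(a,b)$ decrease to the fixed point. Hence $a(x)\le t$ iff there exists $(a,b)\ge T_x(a,b)$ with $a\le t$. This condition is representable, and the same argument applies to $b(x)$. ∎

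A *Nash function* is an analytic semialgebraic function. The germs of Nash functions at $0\in\mathbb R^k$ form a Noetherian local ring $\mathcal N$. It is the henselization of the ring of rational functions regular at $0$ [4, Chapter 8]. We use henselizations through the following observation.

**Lemma 5.** *Let $O^h$ be the henselization of a local ring $O$, and let $O\subset A\subset O^h$ be a subring. Assume that*

(H) *$A$ contains every $y\in O^h$ such that, for some $P\in A[T]$, $P(y)=0$ and $P'(y)$ is invertible in $O^h$.*

*Then $A=O^h$.*

*Proof.* Taking $P=aT-1$, we see that $A$ is a local ring dominated by $O^h$. By (H) it is henselian. The universal property of $O^h$ gives a local $O$-morphism $O^h\to A$. Its composition with the inclusion in $O^h$ is the identity, by uniqueness. ∎

The next proposition is close to the main result of [25]. We give a direct proof.

**Proposition 6.** *A Nash function is of class $\mathcal D$ on a neighborhood of each point of its domain.*

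*Proof.* Let $A\subset\mathcal N$ consist of the germs that are of class $\mathcal D$ near $0$. By lemma 3 it is a ring containing the polynomials. It suffices to check (H), which also gives the rational functions regular at $0$.

Let $y$ and $P$ be as in (H). After subtracting a constant from $y$ and multiplying $P$ by a constant, we have near $x=0$
$$y=a(x)+y\,b(x,y),\qquad y(0)=0,$$
where $a,b\in\mathcal D$ and $b(0,0)=0$. The proof of lemma 3(ii) gives $q_\varepsilon\in\mathcal C$, with Lipschitz constant $\varepsilon$, such that $q_\varepsilon(t)=t^2$ near $0$. For small $x$, therefore, $y(x)$ solves
$$y=a(x)+\tfrac14q_\varepsilon\big(y+b(x,y)\big)-\tfrac14q_\varepsilon\big(y-b(x,y)\big).$$
By (1), the right-hand side is a difference of elements of $\mathcal C$ whose Lipschitz constants in $y$ are $O(\varepsilon)$. Lemma 4 applies when $\varepsilon$ is small. ∎

## 3 Local structure of semialgebraic functions

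### 3.1 Lipschitz cells

A *Lipschitz cell* is a subset of $\mathbb R^n$ which, after a permutation of the coordinates, has the form
$$\{u;\ \theta_j^-(u_1,\dots,u_{j-1})<u_j<\theta_j^+(u_1,\dots,u_{j-1}),\ j=1,\dots,n\}. \tag{2}$$
Each $\theta_j^\pm$ is either Lipschitz and semialgebraic or identically $\pm\infty$, and $\theta_j^-<\theta_j^+$ on the set defined by the preceding inequalities.

We take the $\theta_j^\pm$ to be defined everywhere. This is no restriction, because the formula $\inf_v\{\theta(v)+L\|u-v\|\}$ extends a Lipschitz semialgebraic function to the whole space.

We need Pawłucki's version [21] of Kurdyka's decomposition theorem [16].

**Theorem 7.** *An open semialgebraic set is the union of a nowhere dense set and finitely many Lipschitz cells. Any two points of such a cell are joined within it by a path of length at most a constant times their distance.*

In particular, a $C^1$ function with bounded gradient on such a cell is Lipschitz.

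**Lemma 8.** (i) *A nowhere dense semialgebraic set $S$ is contained in finitely many graphs $\{u_i=\theta\}$, where $\theta$ is a Lipschitz semialgebraic function of the coordinates other than $u_i$.*

(ii) *For the cell $C$ in (2), the function*
$$e_C(u):=\sum_j\big[(\theta_j^--u_j)_++(u_j-\theta_j^+)_+\big]$$
*vanishes on $\operatorname{cl}C$, and $\operatorname{dist}(\cdot,C)\le Le_C$ for some $L$.*

*Proof.* (i) Decompose the complement of $\operatorname{cl}S$. The closures of the cells cover $\mathbb R^n$, so each point of $S$ is a boundary point of a cell. At such a point one of the inequalities in (2) is an equality.

(ii) The first assertion is clear. Given $u$, define successively $\hat u_j$ as the projection of $u_j$ onto the interval with endpoints $\theta_j^\pm(\hat u_1,\dots,\hat u_{j-1})$. Then $\hat u\in\operatorname{cl}C$ and $|u_j-\hat u_j|\le e_C(u)+L'\sum_{i<j}|u_i-\hat u_i|$ for some $L'$. The estimate follows by induction on $j$. ∎

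### 3.2 Germs at a generic point

Fix a closed cube $\Omega\subset\mathbb R^n$. A *generic point* of $\Omega$ is an ultrafilter $\mathfrak p$ of semialgebraic subsets of $\mathbb R^n$ that contains $\Omega$ and no nowhere dense set. Two semialgebraic functions have the same *germ* if they agree on a set of $\mathfrak p$. The germs form a real closed field $\mathcal R$, algebraic over $\mathbb R(u_1,\dots,u_n)$ [4, Chapter 7]. Partial derivatives of germs are well defined, since a semialgebraic function is $C^1$ outside a nowhere dense set.

Let $\mathcal O$ be the ring of bounded germs. Each $a\in\mathcal O$ has a real limit along $\mathfrak p$, denoted $\lim a$. We use the following notation:

- $a\lesssim b$ if $|a|\le L|b|$ for some real $L$;
- $a\asymp b$ if $a\lesssim b\lesssim a$, in which case $a$ and $b$ are called *comparable*;
- $a\ll b$ if $\lim a/b=0$.

If $a\lesssim b$ fails, then $b\ll a$. A *Nash function of* $m_1,\dots,m_k\in\mathcal O$ is a germ $\Phi(m_1,\dots,m_k)$, where $\Phi$ is Nash near $(\lim m_1,\dots,\lim m_k)$.

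The ring $\mathcal O$ is a valuation ring with residue field $\mathbb R$. Its value group is the group of nonzero germs modulo $\asymp$. We recall three facts [9, Section 4.3], [26]:

- a convex valuation ring of a real closed field is henselian;
- a henselian valued field with residue field $\mathbb R$ and divisible value group is real closed;
- the henselization of a valuation ring is a valuation ring with the same residue field and value group.

Write $u=(u',u_n)$, and let $\mathcal R'\subset\mathcal R$ consist of the germs of functions of $u'$. This is the field of germs at the projected generic point $\mathfrak p'$, with $\mathcal R'=\mathbb R$ if $n=1$. Since graphs are nowhere dense, $u_n\notin\mathcal R'$.

The next lemma is a form of the preparation theorem [20, 17]. The use of valuations for such statements, and in Lipschitz geometry, comes from [8, 12].

**Lemma 9.** *One of the following cases occurs.*

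(I) *Some $b\in\mathcal R'$ satisfies $u_n-b\lesssim u_n-b'$ for all $b'\in\mathcal R'$. For any such $b$ set $\rho:=|u_n-b|$, and call monomials the germs $a\rho^\gamma$ with $a\in\mathcal R'$ and $\gamma\in\mathbb Q$. Then every nonzero germ is comparable to a monomial, and every bounded germ is a Nash function of bounded monomials.*

(II) *For every $b\in\mathcal R'$ there is $b'\in\mathcal R'$ with $u_n-b'\ll u_n-b$. Then every nonzero germ is comparable to an element of $\mathcal R'$, and every bounded germ is a Nash function of bounded elements of $\mathcal R'(u_n)$.*

*Proof.* The hypothesis of (II) is the negation of that of (I).

In case (I), $\rho$ is not comparable to any $a\in\mathcal R'$. Otherwise $u_n-b-\lambda a\ll\rho$ for $\lambda:=\lim(u_n-b)/a$. As $\mathcal R'$ is real closed, nonzero monomials with different exponents are therefore never comparable. Let $\mathbb F$ be the field of quotients of finite sums of monomials. Each nonzero element of $\mathbb F$ is comparable to a monomial. If the element is bounded, divide its numerator and denominator by the dominant term of the denominator. This expresses it as a Nash function of bounded monomials.

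In case (II) let $\mathbb F:=\mathcal R'(u_n)$. The monic irreducible polynomials over $\mathcal R'$ have the form
$$u_n-b\qquad\text{or}\qquad(u_n-b)^2+e^2. \tag{3}$$
With $b'$ as in (II) we have $u_n-b\asymp b'-b$. So each nonzero element of $\mathbb F$ is comparable to an element of $\mathcal R'$.

In both cases $\mathbb F$ has residue field $\mathbb R$ and a divisible value group. Its henselization is thus a real closed subfield of $\mathcal R$. It equals $\mathcal R$, because $\mathcal R$ is algebraic over $\mathbb F$. Hence $\mathcal R$ and $\mathbb F$ have the same value group, and $\mathcal O$ is the henselization of $\mathcal O\cap\mathbb F$.

The Nash functions of elements of $\mathcal O\cap\mathbb F$ form a ring. This ring satisfies (H), since a simple root of a polynomial is locally a Nash function of the coefficients. We conclude with lemma 5. ∎

For a nowhere dense semialgebraic set $S$, put $d_S:=\min(1,\operatorname{dist}(\cdot,S))$. This function is 1-Lipschitz and its germ is positive. If $S$ is the graph of $b\in\mathcal R'$, then $d_S\le|u_n-b|$.

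**Lemma 10.** *For every $a\in\mathcal R$ there is a nowhere dense semialgebraic set $S$ such that $d_S\|\nabla a\|\lesssim a$.*

*Proof.* Let $a\neq0$. By lemma 9, $a=m_0\,\Phi(m_1,\dots,m_k)$, where $m_1,\dots,m_k$ are bounded and the last factor has a nonzero limit. All the $m_l$ are monomials in case (I), and elements of $\mathcal R'(u_n)$ in case (II).

Each $m_l$ satisfies $\partial_nm_l\lesssim m_l/(u_n-b)$ for some $b\in\mathcal R'$. This is clear for a monomial. For a rational function it follows by taking logarithmic derivatives of the factors (3). By the chain rule, $d_S\,\partial_na\lesssim a$ when $S$ is the union of the graphs of these $b$. Repeat the argument for each coordinate and take the union of the sets obtained. ∎

### 3.3 Weighted algebras

Let $\mathcal D_{\mathfrak p}$ be the space of germs of elements of $\mathcal D$. For a positive $\rho\in\mathcal D_{\mathfrak p}$ we define
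$$\mathcal A_\rho:=\{a\in\mathcal O;\ \rho a\in\mathcal D_{\mathfrak p}\}.$$
The elements of $\mathcal A_\rho$ need not be Lipschitz, but they obey the same calculus.

**Lemma 11.** (i) *If $a_1,\dots,a_k\in\mathcal A_\rho$ and $\Phi\in\mathcal D$, then $\Phi(a_1,\dots,a_k)\in\mathcal A_\rho$. In particular, $\mathcal A_\rho$ is an algebra that contains all Nash functions of its elements.*

(ii) *If $\rho\lesssim\sigma$ are positive elements of $\mathcal D_{\mathfrak p}$, then $\rho/\sigma\in\mathcal A_\sigma\subset\mathcal A_\rho$, and $(\rho/\sigma)^\gamma\in\mathcal A_\rho$ for every rational $\gamma>0$.*

*Proof.* (i) The germ $\rho\Phi(a)$ is obtained by substituting $(\rho a,\rho)$ for $(x,t)$ in $t\Phi(x/t)$. Since $a$ is bounded, points (i) and (iv) of lemma 3 apply. The second assertion follows from proposition 6.

(ii) By definition $r:=\rho/\sigma\in\mathcal A_\sigma$. If $a\in\mathcal A_\sigma$, then $\rho a=\sigma(ra)\in\mathcal D_{\mathfrak p}$ by (i). Likewise $\rho r^\gamma=\sigma r^{1+\gamma}\in\mathcal D_{\mathfrak p}$, by (i) and lemma 3(iii). ∎

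## 4 Representation of Lipschitz semialgebraic functions

**Theorem 12.** *A Lipschitz semialgebraic function $\varphi:\mathbb R^n\to\mathbb R$ is of class $\mathcal D$ on every cube $\Omega$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Thus Lipschitz semialgebraic functions of fewer than $n$ of the coordinates are of class $\mathcal D$ on $\Omega$.

**a) Reduction to germs.** It suffices to prove that $\varphi\in\mathcal D_{\mathfrak p}$ for every generic point $\mathfrak p$. Indeed, assume this. Then finitely many semialgebraic sets on which $\varphi$ is of class $\mathcal D$ cover $\Omega$ up to a nowhere dense set. If not, the complements in $\Omega$ of all such sets, and of all nowhere dense semialgebraic sets, would have the finite intersection property. They would belong to a generic point at which $\varphi\notin\mathcal D_{\mathfrak p}$.

Apply theorem 7 to the interiors of these finitely many sets. We obtain cells $C_l$ whose closures cover $\Omega$, and functions $\varphi_l\in\mathcal D$ equal to $\varphi$ on $\operatorname{cl}C_l$. Since $\varphi-\varphi_l$ is Lipschitz, lemma 8(ii) gives, for large $L$,
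$$\varphi=\min_l\,(\varphi_l+Le_{C_l})\quad\text{on }\Omega.$$
Each $e_{C_l}$ is of class $\mathcal D$ on $\Omega$ by the induction hypothesis, and hence so is $\varphi$. From now on $\mathfrak p$ is fixed.

**b) Choice of the last coordinate.** By lemma 8(i), for each nowhere dense semialgebraic $S$ there are an index $i$, and a Lipschitz semialgebraic function $\theta$ of the other coordinates, such that $u_i-\theta\lesssim d_S$. One index works for all $S$: if each $i$ failed for some $S_i$, all indices would fail for $\bigcup_iS_i$. We may assume that this index is $n$.

Call *center* a Lipschitz semialgebraic function of $u'$. We have shown that
$$\text{for every $S$ there is a center $\theta$ with } u_n-\theta\lesssim d_S. \tag{4}$$
In particular, for every $b\in\mathcal R'$ there is a center with $u_n-\theta\lesssim u_n-b$. For any center $\theta$, the germs $\theta$, $|u_n-\theta|$ and $\varphi(u',\theta(u'))$ belong to $\mathcal D_{\mathfrak p}$, by the induction hypothesis.

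**c) Functions of $u'$.** Let $a\in\mathcal R'$ be nonzero. Lemma 10, applied at $\mathfrak p'$, gives $\sigma=d_{S'\times\mathbb R}\in\mathcal R'$ with $\sigma\|\nabla a\|\lesssim a$. (Take $\sigma=1$ if $n=1$.) We claim that, for rational $\alpha,\beta$,
$$\sigma^\alpha|a|^\beta\lesssim\sigma\quad\Longrightarrow\quad\sigma^\alpha|a|^\beta\in\mathcal D_{\mathfrak p}. \tag{5}$$
Indeed, the norm of the gradient of this germ is $\lesssim\sigma^{\alpha-1}|a|^\beta$, which is bounded. By theorem 7 the germ is Lipschitz on a cell belonging to $\mathfrak p'$. It is therefore the germ of a center, which proves (5).

In particular $\sigma\in\mathcal D_{\mathfrak p}$, and $a\in\mathcal A_\sigma$ if $a$ is bounded.

**d) Case (I) of lemma 9.** By step b) we can take for $b$ a center $\theta$. Then $\rho=|u_n-\theta|\in\mathcal D_{\mathfrak p}$, and (4) shows that $\rho\lesssim d_S$ for every $S$. We prove that
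$$\mathcal A_\rho=\mathcal O. \tag{6}$$
This settles the case. Indeed, $\varphi$ being Lipschitz, $(\varphi-\varphi(u',\theta))/\rho$ is bounded, so (6) gives $\varphi-\varphi(u',\theta)\in\mathcal D_{\mathfrak p}$.

By lemmas 9 and 11(i), it is enough to show that $\mathcal A_\rho$ contains every bounded monomial $m=a\rho^\gamma$. We may assume that $a>0$. Replacing $m$ by one of its roots, we may also assume that $|\gamma|<1$. Let $\sigma$ be associated with $a$ as in step c). Then $\rho\lesssim\sigma$, and we set $r:=\rho/\sigma\in\mathcal A_\sigma$.

If $\gamma=0$, then $m\in\mathcal A_\sigma\subset\mathcal A_\rho$. Thus $\mathcal A_\rho$ contains all bounded elements of $\mathcal R'$.

If $\gamma>0$, write $m=(\rho/e)^\gamma$ with $e:=a^{-1/\gamma}$, so that $\rho\lesssim e$. When $e\lesssim\sigma$, we have $e\in\mathcal D_{\mathfrak p}$ by (5), and lemma 11(ii) gives $m\in\mathcal A_\rho$. Otherwise $m=r^\gamma(\sigma/e)^\gamma$. The first factor lies in $\mathcal A_\rho$ by lemma 11(ii), and the second is a bounded element of $\mathcal R'$.

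If $-1<\gamma<0$, set $k:=(a\sigma^\gamma)^{1/2}$, so that $m=k^2r^\gamma$. Then $k^2=mr^{-\gamma}$ is bounded, and $k\in\mathcal A_\sigma$ by (5). Consider
$$F(\xi,\eta):=\frac{\xi^2}{1+\eta^{1+\gamma}},\qquad \eta\ge0.$$
This function is closed and representable, since $F\le t$ iff $t\geq 0$ and $\xi^2\le tw$ for some $0\le w\le1+\eta^{1+\gamma}$. Its gradient at $(k,r)$ is bounded, because
$$|\partial_\xi F(k,r)|\le2k,\qquad|\partial_\eta F(k,r)|\le k^2r^\gamma=m.$$
Lemmas 3(ii) and 11(i) give $F(k,r)\in\mathcal A_\sigma$. Consequently
$$\rho\,\frac{m}{1+r^{1+\gamma}}=\sigma\big(k^2-F(k,r)\big)\in\mathcal D_{\mathfrak p},$$
that is, $m/(1+r^{1+\gamma})\in\mathcal A_\rho$. As $r^{1+\gamma}\in\mathcal A_\rho$ by lemma 11(ii), we get $m\in\mathcal A_\rho$. This proves (6).

**e) Case (II) of lemma 9.** We have $\varphi=\Phi(m_1,\dots,m_k)$ on a set of $\mathfrak p$, where $\Phi$ is Nash and the $m_l\in\mathcal R'(u_n)$ are bounded and nonzero. By cylindrical decomposition we may take this set to be a band
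$$\{u'\in U',\ b_-(u')<u_n<b_+(u')\}.$$
Factor the numerators and denominators of the $m_l$ as in (3). Let $\mathcal B$ be the finite set formed by $b_-$, $b_+$ and the elements $b$ occurring in these factors. By (II) and step b), there are centers $\theta_0,\theta$ such that
$$u_n-\theta\ \ll\ u_n-\theta_0\ \ll\ u_n-b\qquad\text{for all }b\in\mathcal B.$$
The center $\tau:=|\theta-\theta_0|$ then satisfies $u_n-\theta\ll\tau\ll\theta-b$ for all $b\in\mathcal B$.

Substitute $\theta+\tau s$ for $u_n$. For $|s|\le1$, and $u'$ in a set of $\mathfrak p'$, this point remains in the band. Each factor (3) becomes its value at $\theta$ multiplied by $1+t_1s+t_2s^2$, where $t_1,t_2\in\mathcal R'$ have limit $0$. In particular $m_l(\theta)\asymp m_l$ is bounded. Hence there are a vector $t$ of bounded elements of $\mathcal R'$, and a Nash function $\Psi(s,w)$ near $(0,\lim t)$, such that
$$\varphi(u',\theta+\tau s)=\Psi(s,t). \tag{7}$$
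This holds for all small real $s$ and all $u'$ in a set of $\mathfrak p'$ that does not depend on $s$.

We next extract a factor $\tau$. In the Noetherian local ring of Nash germs at $(0,\lim t)$, let $I$ be the ideal generated by the functions $c_j(w):=\partial_s^j\Psi(0,w)$, $j\ge1$. It is generated by finitely many of them, say $c_1,\dots,c_J$. By Taylor's formula, $\Psi(s,w)-\Psi(0,w)\in I+(s^N)$ for every $N$. Krull's intersection theorem gives Nash germs $\Psi_j$ such that
$$\Psi(s,w)-\Psi(0,w)=\sum_{j=1}^Jc_j(w)\Psi_j(s,w). \tag{8}$$

We claim that $c_j(t)\lesssim\tau$ for $j\le J$. Let $c_i(t)$ have the largest absolute value among these germs; we may assume that it is not zero. Define
$$\psi(s):=\sum_{j=1}^J\lim\frac{c_j(t)}{c_i(t)}\ \Psi_j(s,\lim t).$$
Differentiate (8) $i$ times at $s=0$, put $w=t$, divide by $c_i(t)$ and pass to the limit. This gives $\psi^{(i)}(0)=1$, so $\psi(s_0)\ne0$ for some small real $s_0$. By (7), (8) and the Lipschitz property of $\varphi$,
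$$c_i(t)\asymp\varphi(u',\theta+\tau s_0)-\varphi(u',\theta)\lesssim\tau,$$
as claimed.

Let $\hat t$ consist of $t$ and the bounded germs $c_j(t)/\tau\in\mathcal R'$. The divided differences of the $\Psi_j$ with respect to $s$ are Nash functions. So there is a Nash function $\Xi$ near $(0,0,\lim\hat t)$ such that, for all small $s,s'$,
$$\varphi(u',\theta+\tau s)-\varphi(u',\theta+\tau s')=\tau(s-s')\,\Xi(s,s',\hat t). \tag{9}$$

By step c) and lemma 11(ii), the components of $\hat t$ belong to $\mathcal A_\sigma$ for some $\sigma=d_S\in\mathcal D_{\mathfrak p}$. Using (4), choose a third center $\theta_1$ such that
$$\rho:=|u_n-\theta_1|\lesssim\min(\sigma,|u_n-\theta|).$$
The germs $z:=(u_n-\theta)/\tau$ and $z_1:=(\theta_1-\theta)/\tau$ have limit $0$ and belong to $\mathcal A_\tau$. Since $\rho\lesssim\tau$ and $\rho\lesssim\sigma$, lemma 11 gives $\Xi(z,z_1,\hat t)\in\mathcal A_\rho$. Taking $s=z$ and $s'=z_1$ in (9), we obtain
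$$\varphi-\varphi(u',\theta_1)=\pm\rho\,\Xi(z,z_1,\hat t)\in\mathcal D_{\mathfrak p}.$$
Hence $\varphi\in\mathcal D_{\mathfrak p}$ in this case too. ∎

**Corollary 13.** (i) *A positively homogeneous Lipschitz semialgebraic function belongs to $\mathcal D$.*

(ii) *For every nonempty compact convex semialgebraic set $C$, there are nonempty compact representable sets $C_1,C_2$ such that $C+C_1=C_2$.*

*Proof.* Let $\varphi$ be as in (i). By theorem 12, $\varphi=g-h$ near $0$, with $g,h\in\mathcal C$. Taking directional derivatives at $0$ gives $\varphi=g'(0;\cdot)-h'(0;\cdot)$ everywhere. These derivatives are the support functions of the nonempty compact sets $C_2:=\partial g(0)$ and $C_1:=\partial h(0)$.

Now $y\in C_2$ iff the function $(x,t)\mapsto t-g(0)-y\cdot x$ belongs to $(\operatorname{epi}g)^+$. Moreover, $g'(0;d)\le t$ iff $y\mapsto t-d\cdot y$ belongs to $C_2^+$. By lemma 1, both $C_2$ and $g'(0;\cdot)$ are representable. The same holds for $C_1$ and $h'(0;\cdot)$, which proves (i). For (ii), take for $\varphi$ the support function of $C$. ∎

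**Theorem 14.** *A function $\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz and semialgebraic if and only if it is the difference of two finite representable convex functions.*

*Proof.* The condition is sufficient, since finite convex functions are locally Lipschitz and representable functions are semialgebraic.

Conversely, the Lipschitz constant of $\varphi$ on the ball of radius $R$ is a semialgebraic function of $R$, so it grows at most polynomially. Set $w(u):=(1+\|u\|^2)^N$ and $\varphi_0:=\varphi/w$. For large $N$, the function $\varphi_0$ is bounded and $(1+\|u\|)\|\nabla\varphi_0(u)\|$ is essentially bounded. The function equal to $t\varphi_0(u/t)$ for $t>0$, and to $0$ for $t\le0$, is then Lipschitz, semialgebraic and positively homogeneous.

Applying corollary 13(i) and setting $t=1$, we get $\varphi_0=g-h$ with $g,h\in\mathcal C$. After adding a multiple of $1+\|u\|$ to both, we may assume that $g,h\ge0$. Then
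$$2\varphi=\big[(w+g)^2+h^2\big]-\big[(w+h)^2+g^2\big].$$
Both brackets are representable, since $w$ is representable and so is the square of any nonnegative representable function. ∎

## 5 Strongly regular solutions of conic problems

### 5.1 A characterization of strong regularity

**Definition 15.** A mapping $s:U\subset\mathbb R^n\to\mathbb R^k$ is *computed by* (LSOCP$_u$) *on $U$* if there is a matrix $P$ such that, for each $u\in U$, the problem has a solution and
$$\|Pz-s(u)\|\le c\cdot z-\operatorname{val}(\mathrm{LSOCP}_u)\qquad\text{for all feasible }z. \tag{10}$$

Thus every optimal $z$ gives $s(u)$ exactly, and every $\varepsilon$-optimal feasible $z$ gives it within $\varepsilon$.

**Proposition 16.** (i) *Every locally Lipschitz semialgebraic mapping $s:\mathbb R^n\to\mathbb R^k$ is computed on $\mathbb R^n$ by some problem* (LSOCP$_u$).

(ii) *A mapping computed by such a problem on an open ball is locally Lipschitz and semialgebraic there.*

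*Proof.* (i) Write $s_i=g_i-h_i$ by theorem 14, and consider
$$\operatorname*{Min}_{\alpha,\beta}\ \sum_i(\alpha_i+\beta_i);\qquad \alpha_i\ge g_i(u),\quad\beta_i\ge h_i(u).$$
With auxiliary variables this has the form (LSOCP$_u$). Set $Pz:=\alpha-\beta$. Then
$$|(Pz)_i-s_i(u)|\le(\alpha_i-g_i(u))+(\beta_i-h_i(u)),$$
and summing over $i$ gives (10).

(ii) By (10), the minimum of $c\cdot z+(Pz)_i$ over the feasible set is $\operatorname{val}(\mathrm{LSOCP}_u)+s_i(u)$. So $s_i$ is the difference of two value functions, both finite, convex and semialgebraic on the ball. ∎

Now let $K$ be a closed convex semialgebraic set, and consider
$$\operatorname*{Min}_x\ f(x,u);\qquad g(x,u)\in K, \tag{P$_u$}$$
where $f$ and $g$ are semialgebraic and of class $C^2$. With $L(x,y,u):=f(x,u)-y\cdot g(x,u)$, the optimality system is
$$D_xL(x,y,u)=0,\qquad -y\in N_K(g(x,u)). \tag{11}$$
The perturbation is *canonical* if $u=(\delta_1,\delta_2)$, $f(x,u)=f(x,0)+\delta_1\cdot x$ and $g(x,u)=g(x,0)-\delta_2$.

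Let $(x^*,y^*)$ solve (11) for $u=0$. It is *strongly regular* if the system obtained by linearizing $D_xL$ and $g$ at this point has, under small canonical perturbations, a locally unique solution that is a Lipschitz function of the perturbation.

**Theorem 17.** *Under the above assumptions, if $(x^*,y^*)$ is strongly regular, then:*

(S) *there are open balls $U$ around $0$ and $V$ around $(x^*,y^*)$ such that (11) has a unique solution $(x(u),y(u))\in V$ for each $u\in U$, and this mapping is computed on $U$ by a problem* (LSOCP$_u$).

*For the canonical perturbation,* (S) *is equivalent to strong regularity.*

*Proof.* By Robinson's theorem [22], strong regularity implies that (11) has a locally unique solution, which is a Lipschitz function of $u$. Since $U$ and $V$ are balls and (11) is a semialgebraic condition, this function is semialgebraic. Extend each of its components to a Lipschitz semialgebraic function on the whole space, and apply proposition 16(i).

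Conversely, (S) and proposition 16(ii) imply that the locally unique solution is Lipschitz near $0$. For the canonical perturbation this is equivalent to strong regularity; see [6, Section 5.1]. ∎

**Example 18.** Proposition 16 also gives global statements. The projection onto any nonempty closed convex semialgebraic set is computed, on the whole space, by one problem (LSOCP$_u$). This includes the semidefinite and copositive cones of any fixed order. The same is true of the proximal mapping of a closed proper convex semialgebraic function, and of the vector of ordered eigenvalues of a symmetric matrix of fixed order.

### 5.2 Semidefinite problems and the optimal partition

The program in theorem 17 reproduces the solutions of (P$_u$), but in general its optimal value is different. We now determine when a strongly regular linear semidefinite problem has the same value function as a single second-order cone problem. Consider
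$$\operatorname*{Min}_x\ (c+\delta_1)\cdot x;\qquad\mathcal Gx-G_0-\delta_2\in\mathcal S^m_+, \tag{LSDP$_\delta$}$$
where $\mathcal G$ is linear, and denote its value by $v(\delta)$. Let $(x^*,Y^*)$ be a strongly regular primal-dual solution for $\delta=0$, and set $X^*:=\mathcal Gx^*-G_0$.

We may assume that $X^*$ and $Y^*$ are diagonal, with the $p$ positive entries of $X^*$ in the first positions and the $q$ positive entries of $Y^*$ in the last ones. Call these two index sets $B$ and $N$, and let $T$ be the set of remaining indices. Then $(B,N,T)$ is the optimal partition, and strict complementarity means that $T=\emptyset$. Set
$$\nu:=|T|+\min(p,1)+\min(q,1).$$

**Theorem 19.** *The following are equivalent:*

(i) *There are $\tilde c,P,A,b,M,\mathcal Q$ such that, for all $\delta$ near $0$,*
$$v(\delta)=\inf\{\tilde c\cdot z+\delta_1\cdot Pz;\ Az-b-M\delta_2\in\mathcal Q\}.$$

(ii) *The function $(X,Y)\mapsto X\cdot Y$ is factorable on $\mathcal X\times\mathcal Y$, for some neighborhoods $\mathcal X$ of $X^*$ and $\mathcal Y$ of $Y^*$ in $\mathcal S^m_+$.*

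(iii) *$\nu\le2$.*

*In particular, if $X^*\ne0$ and $Y^*\neq0$, then* (i) *holds iff strict complementarity holds.*

*Proof.* **a) (ii) implies (i).** Write $X\cdot Y=a(X)\cdot b(Y)$ with factors in $\mathcal Q'$, and set
$$C:=\{X;\ \text{there is } z\in\mathcal Q'\text{ such that }X\cdot Y=z\cdot b(Y)\text{ for all }Y\in\mathcal Y\}. \tag{12}$$
These linear equations reduce to finitely many, so $C$ is representable. It contains $\mathcal X$, and $X\cdot Y\ge0$ on $C\times\mathcal Y$.

For small $\delta$, strong regularity gives a primal-dual solution of (LSDP$_\delta$) with slack in $\mathcal X$ and multiplier in $\mathcal Y$. This pair remains primal-dual feasible, with zero gap, when $\mathcal S^m_+$ is replaced by $C$. So this replacement does not change the value.

**b) (i) implies (ii).** For small $r>0$ and $\|\delta_2\|\le r$, the minimax theorem gives
$$\begin{aligned}\chi(\delta_2)&:=\sup_{\|\delta_1\|\le r}\big[v(\delta)-(c+\delta_1)\cdot x^*\big]\\&=\inf\{\tilde c\cdot z-c\cdot x^*+r\|Pz-x^*\|;\ Az-b-M\delta_2\in\mathcal Q\}.\end{aligned}$$
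By lemma 1(i), the closure $\Gamma$ of the epigraph of $\chi$ over this ball is representable.

If $X\succeq0$ and $\|X-X^*\|\le r$, then $x^*$ is feasible for $\delta_2=X^*-X$. Hence $(X^*-X,0)\in\Gamma$. If $Y\succeq0$ and $\|\mathcal G^\top Y-c\|\le r$, then weak duality with $\delta_1=\mathcal G^\top Y-c$ gives $\chi(\delta_2)\ge Y\cdot(\delta_2-X^*)$. So the affine function $(\delta_2,t)\mapsto t-Y\cdot(\delta_2-X^*)$ belongs to $\Gamma^+$. Its value at $(X^*-X,0)$ is $X\cdot Y$, and lemma 1(ii) gives (ii).

**c) (iii) implies (ii).** Suppose that $p\ge1$. A matrix $X\succeq0$ close to $X^*$ can be written as $EX_{BB}E^\top+X'$. Here the rows of $E$ indexed by $B$ form the identity, and $X'\succeq0$, the Schur complement padded with zeros, vanishes in these rows. A neighborhood of $X^*_{BB}\succ0$ is contained in a cone generated by finitely many positive semidefinite matrices of rank one.

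Hence $X=\sum_l\xi_l\xi_l^\top$, with a fixed number of terms, where the $B$-part of $\xi_l=\xi_l(X)$ lies in a fixed subspace $D_l$ of dimension at most $\min(p,1)$. This is trivially true for $p=0$ as well. Likewise $Y=\sum_k\eta_k\eta_k^\top$, where the $N$-part of $\eta_k$ lies in a fixed subspace $D'_k$ of dimension at most $\min(q,1)$.

Now $X\cdot Y=\sum_{l,k}(\xi_l\cdot\eta_k)^2$. The product $\xi_l\cdot\eta_k$ is unchanged if both vectors are projected onto $D_l\oplus\mathbb R^T\oplus D'_k$, a space of dimension at most $\nu\le2$. Since $\mathcal S^2_+$ is isometric to $Q_3$, each term is factorable, and so is the sum.

**d) (ii) implies (iii).** Assume that $\nu\ge3$. The indices $i:=\max(p,1)$ and $j:=m+1-\max(q,1)$ satisfy $j-i=\nu-1\ge2$. Identify $\mathbb R^3$ with the span of $e_i,e_{i+1},e_j$.

Let $X_0$ be $X^*$ with its $i$-th diagonal entry set to zero. Let $\lambda$ be that entry if $p\geq 1$, and a small positive number otherwise. Define $Y_0$ and $\mu$ in the same way from $Y^*$ and $j$. For $\xi,\eta\in\mathbb R^3$ close to $e_i,e_j$, the matrices $X:=X_0+\lambda\xi\xi^\top$ and $Y:=Y_0+\mu\eta\eta^\top$ lie in $\mathcal X$ and $\mathcal Y$, and $X\cdot Y=\lambda\mu(\xi\cdot\eta)^2$. By rotation, $(\xi\cdot\eta)^2$ is factorable near every orthogonal pair of unit vectors of $\mathbb R^3$.

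It is also factorable near a nonorthogonal pair $(\xi_0,\eta_0)$. Indeed, the matrices $\xi\xi^\top$ lie in a small polytope around $\xi_0\xi_0^\top$, whose vertices have a positive inner product with $\eta\eta^\top$.

By compactness, the unit sphere has a finite partition such that $(\xi\cdot\eta)^2$ is factorable on the product of any two pieces. Extending the factors by zero and adding, we obtain a factorization for all unit vectors. Formula (12), with $\mathcal Y$ the set of all the matrices $\eta\eta^\top$, then represents $\mathcal S^3_+$. This contradicts Fawzi's theorem [10]. ∎

**Remark 20.** The case $\nu\ge3$ does occur. Alizadeh, Haeberly and Overton [1] give a primal and dual nondegenerate problem of order 3 with $p=q=1$, and such a problem is strongly regular [7]. By theorem 19, its perturbed value is not that of any linear second-order cone program perturbed as in (i). By theorem 17, such a program nevertheless computes its perturbed solutions.

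**Remark 21.** The criteria of [5, 27] are tests on the derivatives of the data at one point, for a particular cone. Theorem 17 does not provide such a test. It describes the solution mapping itself, for every closed convex semialgebraic $K$. Step a) of the proof of theorem 12 uses compactness, so we obtain no estimate of the size of the program and make no claim about computational efficiency. Nor do we claim that this program is itself strongly regular.
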